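\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{gameruleset}{Ruleset}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NK}{\textnormal{\textsc{Node Kayles}}}
\newcommand{\TW}{\textnormal{\textsc{Transverse Wave}}}
\newcommand{\DQN}{\textnormal{\textsc{Demi-Quantum Nim}}}
\newcommand{\Nim}{\textnormal{\textsc{Nim}}}
\newcommand{\pick}{\operatorname{pick}}

\begin{document}

\begin{center}
{\bf NODE KAYLES IS MIS\`ERE-COMPLETE FOR POLYNOMIALLY BOUNDED\\
IMPARTIAL GAMES, AND TRANSVERSE WAVE IS NOT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 20pt

\centerline{\bf Abstract}
\noindent
We study which impartial games can be expressed in \NK{} and in \TW{} (equivalently, Schaefer's {\sc Avoid True}), two rulesets whose positions keep no record of the order of the moves. Every finite impartial game turns out to be a position of each, up to repeated options, though exponential size can be necessary. Our main result is that polynomial size suffices in \NK{} if we ask for the same outcome in every disjunctive sum, under both mis\`ere and normal play. More precisely, for every impartial ruleset with polynomially long plays, polynomial-size positions, and options that can be listed in polynomial time, a position can be converted in polynomial time into a \NK{} position with the same mis\`ere value. The corresponding statement for \TW{} is unconditionally false: there is a game with $O(d)$ positions whose mis\`ere value requires $2^{d-1}$ rows, even in \DQN{}. Under normal play alone the gap disappears, and both rulesets are Sprague-Grundy-complete for polynomially short impartial games.

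\vskip 20pt

\section{The Expressive Power of \NK{} and \TW{}}

Sprague and Grundy showed that every finite impartial game behaves like a heap of \Nim{} when the last player to move wins. Grundy and Smith \cite{GS} found that very little simplifies under \emph{mis\`ere} play, where the last player to move loses. There are accordingly three natural senses in which one game can stand for another. From strongest to weakest, $G$ and $H$ may be:
\begin{itemize}
\item {\bf\em Identical} ($G\cong H$): each option of either is identical to an option of the other. That is, the game trees agree once repeated options are merged.
\item {\bf\em Mis\`ere-equal} ($G\approx H$): $G+X$ and $H+X$ have the same mis\`ere outcome for every game $X$.
\item {\bf\em Of the same nimber}: $G+X$ and $H+X$ have the same normal-play outcome for every game $X$.
\end{itemize}
All games in this paper are finite and impartial, and we regard a game as the set of its options. The \emph{followers} of $G$ are the games reachable from it, including $G$. Its \emph{height} is the length of a longest play. A \Nim{} heap of size $k$ is written $*k$, with $0=*0$ and $*=*1$.

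\subsection{Combinatorial Games and Value-Preserving Reductions}

When Burke, Ferland, and Teng introduced \TW{} \cite{TW}, they proposed comparing rulesets by asking which are special cases of which. Their diagram has \Nim{}, \TW{}, and \NK{} at the bottom, \DQN{} and {\sc Friend Circle} in the middle, and {\sc Demographic Influence} at the top. We ask how much expressive power is gained by climbing it.

\begin{definition}[Mis\`ere-Completeness]
An impartial ruleset is \emph{polynomially bounded} if the height of a position and the sizes of its followers are bounded by a polynomial in its size, and the options of a position can be listed in polynomial time. Such a ruleset $R$ is \emph{mis\`ere-complete} if, for every polynomially bounded ruleset $R'$, some polynomial-time algorithm maps each position of $R'$ to a mis\`ere-equal position of $R$.
\end{definition}

This definition is modeled on the closest earlier work \cite{SG}, in which the same authors call a ruleset \emph{Sprague-Grundy-complete} if every polynomially short ruleset reduces to it in polynomial time with nimbers preserved. (Polynomially short rulesets may have exponentially many options.) They prove that {\sc Generalized Geography} has this property. For \NK{}, deciding the winner is known to be PSPACE-complete under normal play \cite{Schaefer} and under mis\`ere play \cite{CKNS}. Those results concern the outcome of a position played by itself.

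The table gives the worst-case cost of expressing a position of a polynomially bounded ruleset in each of our two games. All six translations exist by Theorems \ref{thm:share} and \ref{thm:cover}, and the lower bounds need no complexity assumption.

\begin{center}\small
\begin{tabular}{r|c|c}
 & \NK{} & \TW{} \\ \hline
Identical & exponential size (Proposition \ref{prop:heap}) & exponential size (Proposition \ref{prop:heap})\\ \hline
Mis\`ere-equal & {\bf polynomial time} (Theorem \ref{thm:main}) & {\bf exponential size} (Theorem \ref{thm:lower})\\ \hline
Same nimber & polynomial time (Theorem \ref{thm:sg}) & polynomial time (Theorem \ref{thm:sg})
\end{tabular}
\end{center}

\subsection{Two Games Whose Moves Commute}

\begin{gameruleset}[\NK{} \cite{Schaefer}]
Players alternately select vertices of an undirected graph $\Gamma$. Once a set $S$ has been selected, a vertex is \emph{available} if it is neither in $S$ nor adjacent to a vertex of $S$. A move selects an available vertex. We write $\Gamma_S$ for the position after $S$.
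\end{gameruleset}

\begin{gameruleset}[\TW{} \cite{TW}]
The board is a grid of green and purple cells. A move selects a column containing a green cell. Every row that is purple in this column turns entirely purple, and so does the column.
\end{gameruleset}

We identify a row with its initial set of green columns. A set of columns can be selected, in any order, exactly when it is contained in some row. We call such sets \emph{faces}. Every finite simplicial complex is the set of faces of some board. In \DQN{} \cite{TW}, the rows are arbitrary \Nim{} positions. A move takes $k\ge1$ pebbles from one heap in every row that allows it and discards the other rows, and at least one row must survive. \TW{} is the case in which all heaps have size $0$ or $1$.

In both \NK{} and \TW{}, any move that will ever be legal is legal at the start. This is the obstacle to simulating other games. A reduction that preserves only the winner can punish a premature move by letting the opponent win. To preserve a mis\`ere value, each premature move must either be a correct move of the simulated game or have an answer that restores the whole value.

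\subsection{Mis\`ere Game Values}

We use two classical facts \cite{GS,ONAG,Siegel}. We include the short proof of the first.

\begin{lemma}[Replacement]\label{lem:rep}
Suppose that
\begin{enumerate}
\item every option of $H$ is mis\`ere-equal to an option of $G$;
\item every option of $G$ is mis\`ere-equal to an option of $H$, or has an option mis\`ere-equal to $H$; and
\item if $H\cong0$, then $G$ has an option mis\`ere-equal to $*$.
\end{enumerate}
Then $G\approx H$.
\end{lemma}
\begin{proof}
We compare $G+X$ with $H+X$ by induction on $X$. If $H+X$ is terminal, both are first-player wins, by (3). Otherwise neither is terminal. A winning move in $H+X$ gives one in $G+X$, by (1) or by induction. If $H+X$ has no winning move, neither does $G+X$, by (2) and induction.
\end{proof}

One consequence is the \emph{mis\`ere mex rule}: if the options of $G$ are mis\`ere-equal to \Nim{} heaps, at least one of them $0$ or $*$, then $G\approx *m$, where $m$ is the least missing heap size. In particular, $*+*\cong\{*\}\approx0$.

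For the second fact, say that $G$ \emph{simplifies to} $H$ if $H\subsetneq G$, if $H\in G'$ for every $G'\in G\setminus H$, and if, when $H\cong 0$, the first player wins $G$ under mis\`ere play. A game is in \emph{simplest form} if none of its followers simplifies. The Simplest Form Theorem states that simplification preserves mis\`ere equality, and that every $G$ is mis\`ere-equal to exactly one game $[G]$ in simplest form.

The game $\{[G']:G'\in G\}$ is mis\`ere-equal to $G$. Either it is in simplest form, or it simplifies to an option of some $[G']$, which is in simplest form. Hence:
\begin{itemize}
\item[(S1)] every option of $[G]$ is $[G']$ for some option $G'$ of $G$;
\item[(S2)] for every option $G'$ of $G$, either $[G']\in[G]$ or $[G]\in[G']$.
\end{itemize}
It follows by induction that $G$ and $[G]$ have the same nimber, so mis\`ere-equal games have the same nimber.

\section{Connection to Secret Sharing}

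Several rulesets are known to be universal in some sense. Lattice games encode all finite impartial games \cite{GM}, and {\sc Generalized Konane} \cite{CS} and {\sc Digraph Placement} \cite{CM} attain all short partizan normal-play values. In each of these, legality can depend on the order of the moves. Games played on simplicial complexes are known to attain every nimber \cite{Huntemann,Sieben}. In this section we show that they attain every impartial game.

\subsection{Every Impartial Game in \TW{}}

We want any $t$ compatible columns to determine the first $t$ moves of a play and to leave the next move undetermined. Shamir's threshold scheme \cite{Shamir} has just this behavior.

\begin{theorem}[Universality of \TW{}]\label{thm:share}
Let $G$ be a game of height $d\ge1$ whose followers have at most $b$ options each, and let $q\ge\max(b,d)$ be prime. Then $G$ is identical to a \TW{} position with $dq^d$ columns.
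\end{theorem}
\begin{proof}
For each nonterminal follower of $G$, fix a map from $\mathbb F_q$ onto its options. A word over $\mathbb F_q$ is \emph{playable} if following its letters from $G$ never calls for a move from a terminal position.

Fix a set $P$ of $d$ elements of $\mathbb F_q$. The columns are the tuples $(i;y_1,\dots,y_d)\in P\times\mathbb F_q^d$. Call a set $S$ of $t$ columns \emph{valid} if:
\begin{itemize}
\item its columns have distinct first coordinates;
\item for each $j\le t$, its $t$ points $(i,y_j)$ lie on a polynomial $f_j$ of degree less than $j$, which is then unique; and
\item the word $a_1\cdots a_t$ is playable, where $a_j$ is the coefficient of $x^{j-1}$ in $f_j$.
\end{itemize}
An $s$-element subset of $S$ determines the same $f_1,\dots,f_s$, so it is valid with word $a_1\cdots a_s$. Thus the valid sets are the faces of a board, and every move appends one letter to the word.

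Conversely, let $S$ be valid and let $a_1\cdots a_ta$ be playable. Then $t<d$, so some $i\in P$ is unused. There is a polynomial $f_{t+1}$ of degree at most $t$, with coefficient $a$ at $x^t$, that passes through the $t$ points given by the coordinates $y_{t+1}$ of $S$. Any column $(i;f_1(i),\dots,f_{t+1}(i),\dots)$ then extends $S$ to a valid set with word $a_1\cdots a_ta$. By downward induction on $t$, the position after $S$ is identical to the follower of $G$ that its word describes.
\end{proof}

\subsection{\TW{} in \NK{}}

To pass from complexes to graphs, we use the conformal covers of Hodkinson and Otto \cite{HO}.

\begin{theorem}[Universality of \NK{}]\label{thm:cover}
Every \TW{} position, and hence every finite impartial game, is identical to a \NK{} position.
\end{theorem}
\begin{proof}
Discard the all-purple columns. Create a vertex $(x,\chi)$ for each column $x$ and each function $\chi$ that assigns to every non-face $N\ni x$ a value in $\{1,\dots,|N|-1\}$. Join distinct vertices $(x,\chi)$ and $(x',\chi')$ if $x=x'$, or if $\chi(N)=\chi'(N)$ for some non-face $N$ containing both columns.

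By the pigeonhole principle, an independent set projects injectively onto a face $S$. Suppose that $x\notin S$ and $S\cup\{x\}$ is a face. Every non-face $N\ni x$ then has $|N\cap S|\le|N|-2$, so a value remains for $\chi(N)$, and some vertex $(x,\chi)$ is available. Thus each game can match every move of the other.
\end{proof}

Exponential growth cannot be avoided, even for a single heap.

\begin{proposition}\label{prop:heap}
An $m\times n$ \TW{} board identical to $*k$ has $m(n+1)\ge2^k$. A \NK{} graph identical to $*k$ has at least $2^k-1$ vertices.
\end{proposition}
\begin{proof}
Let $I$ be the set selected in a play of length $k$. Each $S\subseteq I$ leads to a \Nim{} heap, so the game can be finished from $S$ in at most one move. On a board, this means that $S$ is a row, or a row with one column removed. In a graph, each $S\ne I$ has a finishing vertex, whose closed neighborhood meets $I$ in exactly $I\setminus S$.
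\end{proof}

\section{Mis\`ere-Completeness of \NK{}}

\begin{theorem}[Mis\`ere-Completeness of \NK{}]\label{thm:main}
For every polynomially bounded impartial ruleset, there is a polynomial-time algorithm that maps each position $H$ to a graph $\Gamma$ whose \NK{} position is mis\`ere-equal to $H$.
\end{theorem}

The proof occupies this section. The players will record a play of $H$ on a tape whose cells can be filled in any order. A gadget called a referee then reads the tape and supplies the right ending. Nothing stops a player from moving in a referee too early, so we use many referees, and an early move in one of them counts as writing on the tape.

We first replace plays by words. Let $h\ge1$ bound the height of $H$, and let $b\ge2$ bound the number of options of its followers. Both can be taken polynomial in the size of $H$. For words $w$ over $\mathbb Z_b=\{0,\dots,b-1\}$, define $H_w$ as follows, starting with $H$ for the empty word. If $H_w$ has $k\ge1$ listed options, then $H_{wa}$ is option number $a\bmod k$. If $H_w$ is terminal, then $H_{wa}=*$. Since $\{*\}\approx0$, we always have
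\begin{equation}\label{eq:word}
H_w\approx\{H_{wa}:a\in\mathbb Z_b\}.
\end{equation}
If $|w|=h$, then $H_w\cong *f(w)$ for a bit $f(w)$ computable in polynomial time, and $H_{wa}\cong *(1-f(w))$ for every $a$.

\subsection{Writing a Word in Any Order}

Set $T=6h+6$ and $M=4T$. The \emph{tape} has cells $1,\dots,M$. A \emph{symbol} is a tuple $(a,c,u,v)$ with $a,c\in\mathbb Z_b$ and $u,v\in\{0,\dots,M-1\}$. We call $(0,0,0,0)$ the \emph{default} symbol, and we write $(a_p,c_p,u_p,v_p)$ for the symbol in cell $p$. A \emph{tape move} writes any symbol in any empty cell. For a nonempty set $U$ of cells, let $\pick(k,U)$ be its element of rank $k\bmod|U|$, counting from $0$.

A full tape is read in rounds, for as long as the set $U$ of unread cells has at least three elements. In a round, let $p=\min U$ and $p'=\pick(u_p,U\setminus\{p\})$.
\begin{itemize}
\item If $a_p=a_{p'}$, mark $p$ and $p'$ as read, and output the two letters $a_p$ and $c_p+c_{p'}$.
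\item If $a_p\ne a_{p'}$, let $p''=\pick(v_p+v_{p'},U\setminus\{p,p'\})$. Mark all three cells as read, and output the single letter $c_p+c_{p'}+c_{p''}$.
\end{itemize}
A round inspects only the cells that it marks. A partly filled tape is \emph{clean, with label $w$}, if some number of rounds (possibly zero) read exactly its filled cells and output $w$. Writing one more symbol $(a,c,u,v)$ anywhere on such a tape makes it \emph{pending, with label $wa$}. The clean tapes contained in a given tape are nested and differ in size by at least two, so a tape has at most one label.

\begin{lemma}[Tape]\label{lem:tape}
Consider a tape with label $w$.
\begin{enumerate}
\item The number of filled cells is at most $3|w|$ and has the parity of $|w|$. The output of every completion of the tape begins with the first $|w|-1$ letters of $w$.
\item If $|w|\le h$, then for every letter $e$ some tape move leads to the label $we$.
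\item If $|w|\le h$, then every tape move either leads to a label $we$, or can be answered by a tape move that restores the label $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from the definitions. So do (2) and (3) for a clean tape. Suppose, then, that the tape is pending, obtained from a clean tape with label $w_0$ by filling cell $s$, so that $w=w_0a_s$. At least three cells are unread in that clean tape. Let $p$ be the least of them.

For (2), if $s=p$, we write in the cell $p'$ selected by $u_p$. If $s\ne p$, we write in $p$ and choose $u_p$ so that $p'=s$. In both cases we give the new symbol first coordinate $a_s$, and choose its second coordinate so that $c_p+c_{p'}=e$.

For (3), two cells beyond the clean tape are filled after the move. There are four cases.
\begin{itemize}
\item They are $p$ and $p'$, and $a_p=a_{p'}$. The tape is then clean with a label $we$.
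\item They are $p$ and $p'$, and $a_p\ne a_{p'}$. We answer in $p''$.
\item They are $p$ and a cell $r\ne p'$. We answer in $p'$, choosing $a_{p'}\ne a_p$ and choosing $v_{p'}$ so that $p''=r$.
\item They are cells $r,r'\ne p$. We answer in $p$, choosing $a_p\ne a_r$ and choosing $u_p,v_p$ so that $p'=r$ and $p''=r'$.
\end{itemize}
In the last three cases, the answer completes a three-cell round. We choose its second coordinate so that this round outputs $a_s$.
\end{proof}

\subsection{A \NK{} Referee}

The next gadget evaluates a circuit with an exact mis\`ere value. Its layers and traps follow Schaefer's method for enforcing an order of play \cite{Schaefer}. We add a cycle of guards to deal with moves in the traps themselves.

\begin{lemma}[Referee]\label{lem:ref}
Given a circuit for $F:\{0,1\}^n\to\{0,1\}$, one can construct in polynomial time a graph with disjoint vertex sets $I_1,\dots,I_n$ such that, for every $z\in\{0,1\}^n$, deleting the sets $I_i$ with $z_i=1$ leaves a \NK{} position mis\`ere-equal to $*F(z)$.
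\end{lemma}
\begin{proof}
\emph{A digraph.} Rewrite the circuit so that its inputs are the literals $\neg z_i$ and its gates are NOR gates of fan-in at most two. Let gate $g_1$ compute $F$ and gate $g_0$ compute $\neg F$. Start a digraph with nodes $e_0,e_1$ and arcs both ways between them. For each input or gate $g$ and each $\epsilon\in\{0,1\}$, add a node $g^\epsilon$, with arcs to $e_{1-\epsilon}$ and to $\tilde g^{\epsilon}$ for each $\tilde g$ that feeds $g$. Add a root $r$ with arcs to $g_1^0$ and $g_0^1$.

Given $z$, delete the nodes of the false inputs. Put $\mu(e_\epsilon)=\epsilon$, and define $\mu$ at the other nodes as the mex over successors. By induction along the circuit, $\mu(g^\epsilon)=\epsilon$ if $g$ is true, and $\mu(g^\epsilon)\in\{2,3\}$ if $g$ is a false gate. Hence $\mu(r)=F(z)$. At every node, including $e_0$ and $e_1$, the value of $\mu$ is the mex over successors, and some successor has value $0$ or $1$.

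\emph{The graph.} Let $L$ be two more than the number of nodes before deletion, so that every walk of $L-1$ steps from $r$ ends at $e_0$ or $e_1$. Create cliques $X_1,\dots,X_L$. Each holds a copy of every node, except that $X_1$ holds only the successors of $r$ and $X_L$ holds only $e_0$. Join $x\in X_t$ to $y\in X_{t+1}$ unless the digraph has an arc from $x$ to $y$. Let $I_i$ consist of all copies of the two nodes of input $\neg z_i$.

By Theorem \ref{thm:cover}, there is a fixed graph $K\cong *4$. Add the following copies of $K$ for each $0\le t\le L-2$. We say that they have \emph{time} $t$.
\begin{itemize}
\item A \emph{trap} $K(t,y)$, of \emph{class} $0$, for each $y\in X_{t+2}\cup\dots\cup X_L$.
\item A \emph{guard} $K(i,t,s)$, of class $i$, for each $i\in\mathbb Z_4$ and each vertex $s$ of $K$.
\end{itemize}
Join each vertex of a copy to every vertex outside that copy, omitting only these edges:
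\begin{itemize}
\item those between a copy of time $t$ and $X_1\cup\dots\cup X_t$;
\item those between the trap $K(t,y)$ and $y$; and
\item those between the guard $K(i,t,s)$ and vertex $s$ of any copy of class $i-1$ and time at least $t$.
\end{itemize}

\emph{The value.} Suppose that the selected set consists of one vertex from each of $X_1,\dots,X_t$, where $0\le t\le L$. These vertices trace a walk from $r$ to some node $x$. We show by downward induction on $t$ that the position is mis\`ere-equal to $*\mu(x)$. The case $t=0$ is the lemma.

If $t\ge L-1$, no trap or guard vertex is available. One vertex remains if $x=e_1$, and none if $x=e_0$.

Let $t\le L-2$. By induction, the moves in $X_{t+1}$ have the values $*\mu(y)$ for the surviving successors $y$ of $x$. By the mex rule and Lemma \ref{lem:rep}, it suffices to answer every other move with a move to $*\mu(x)$. As $K\cong*4$ and $\mu(x)\le3$, it is enough to show that the answering player can reach any option of $K$.

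Suppose that the move is $y\in X_{t+2}\cup\dots\cup X_L$. All of $K(t,y)$ is still available. An answer there removes all remaining layer vertices. It also removes all other copies, apart from some guards of time at most $t$, and these are adjacent to $y$. Exactly the chosen option of $K$ remains.

Suppose instead that the move is vertex $s$ of a copy of class $i$. This copy has time at least $t$, so all of $K(i+1,t,s)$ is still available. An answer there removes all remaining layer vertices. Vertices in different copies are adjacent unless their classes differ by $\pm1$. So the move removes class $i+2$ and the other copies of class $i$, and the answer removes class $i-1$ and the other copies of class $i+1$. The answer also removes the rest of the copy in which the move was made. Again, exactly the chosen option of $K$ remains.
\end{proof}

\subsection{Stamps and Seals}

We now build $\Gamma$. A \emph{type} is a tuple $\theta=(j,\sigma,C,\nu)$, where $j$ is a cell, $\sigma$ is a symbol, $C$ is a set of at most two cells, and $\nu\in\{0,\dots,4M\}$. We say that $\theta$ \emph{stamps} $j$ and \emph{names} the cells of $C$. The coordinate $\nu$ only provides spare copies.

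A set $\Theta$ of types determines a full tape. A stamped cell holds the symbol of the type that stamps it (the first, if there are several), and every other cell holds the default symbol. Let $w(\Theta)$ be the first $h$ letters of the output, and let $N(\Theta)$ be the number of cells that are named but not stamped. Define
\[
F_j(\Theta)=\begin{cases}
\bigl(f(w(\Theta))+h+N(\Theta)\bigr)\bmod2 & \text{if $j$ is the least cell neither stamped nor named,}\\
0&\text{otherwise.}
\end{cases}
\]
There are polynomially many types, so we can construct a circuit for $F_j$ with one input bit for each type. Let $E_j$ be the graph given by Lemma \ref{lem:ref}, the \emph{referee} of cell $j$. The vertices of its set $I_\theta$ are \emph{sensors} for $\theta$.

The graph $\Gamma$ consists of the disjoint union of $E_1,\dots,E_M$, together with vertices called \emph{stamps}. A stamp is a triple $(\theta,\tau,J)$, where $\theta=(j,\sigma,C,\nu)$ is a type, $\tau\in\{1,\dots,T\}$ is a \emph{ticket}, and $J$ is a set of referee vertices containing no sensor for $\theta$. We include all triples of the following two kinds.
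\begin{itemize}
\item {\bf\em Ordinary stamps}: $j\notin C$, and $J$ consists of one vertex of $E_i$ for each $i\in C$.
\item {\bf\em Seals}: $C=\{j\}$, the symbol $\sigma$ is the default, and $J$ consists of two nonadjacent vertices of $E_j$.
\end{itemize}
The remaining edges are as follows.
\begin{itemize}
\item[(E1)] The stamp $(\theta,\tau,J)$ is adjacent to all sensors for $\theta$, and to all of $E_i\setminus J$ for each $i\in C\cup\{j\}$.
\item[(E2)] Two distinct stamps are adjacent if they stamp the same cell, name a common cell, or use the same ticket, or if the set $J$ of one contains a sensor for the type of the other.
\end{itemize}
Types do not mention referee vertices, so the definition is not circular, and $\Gamma$ can be built in polynomial time. The purpose of naming a cell is to shut down a referee in which the vertices of $J$ have been played.

The \emph{home} of a stamp is the cell it stamps, and the home of a vertex of $E_j$ is $j$. Fix an independent set $S$. A cell is stamped or named if some stamp of $S$ stamps or names it, and it is \emph{free} if it is neither. A free cell $j$ is \emph{untouched} if $|S\cap E_j|=0$ and \emph{open} if $|S\cap E_j|=1$.

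On the \emph{tape of $S$}, the filled cells are the homes of the vertices of $S$. A filled cell holds the symbol of its stamp, or the default symbol if it is not stamped. Once a vertex of $E_j$ is selected, only a seal can stamp $j$. Hence later moves never change the symbol in a filled cell.

\begin{lemma}[Cells That Are Not Free]\label{lem:cells}
Let $S$ be independent.
\begin{enumerate}
\item If $j$ is stamped by an ordinary stamp, no other vertex with home $j$ is selected or available.
\item If $j$ is stamped by a seal $(\theta,\tau,J)$, the other selected or available vertices with home $j$ are exactly the two vertices of $J$.
\item If $j$ is named but not stamped, exactly one vertex of $E_j$ is selected or available. If it is selected, no vertex with home $j$ is available.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is immediate. In (2) and (3), let $y=(\theta,\tau,J)\in S$ name $j$. It is adjacent to all of $E_j\setminus J$. Let $x\in J\cap E_j$. A neighbor of $x$ is different from $y$, and it is a vertex of $E_j\setminus J$, a stamp for whose type $x$ is a sensor, a stamp naming $j$, or a stamp with home $j$. Neighbors of the first three kinds are adjacent to $y$. Those of the fourth kind are adjacent to $y$ in case (2) and are outside $S$ in case (3). So $x$ is selected or available. For the last claim, every ordinary stamp with home $j$ is adjacent to $x$, and every seal with home $j$ is adjacent to $y$.
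\end{proof}

\begin{lemma}[Supply of Stamps]\label{lem:supply}
Let $S$ be independent, with an unused ticket and at most two vertices in each referee. Let $j,\sigma,C,J$ have the form required for an ordinary stamp or a seal. Suppose that $j$ is not stamped, that no cell of $C$ is named, and that $J=S\cap\bigcup_{i\in C\cup\{j\}}E_i$. Then some stamp with these $j,\sigma,C,J$ is available.
\end{lemma}
\begin{proof}
At most $2M+2T\le4M$ referee vertices lie in $S$ or in the sets $J'$ of stamps of $S$. Each is a sensor for at most one type. Choose a value of $\nu$ that occurs in none of these types, and choose an unused ticket. Since $J\subseteq S$, the resulting triple is a stamp. The only remaining way for it to have a neighbor in $S$ is for $J$ to contain a sensor for the type of a stamp of $S$. This is impossible because $S$ is independent.
\end{proof}

\subsection{The Endgame}

Call an independent set \emph{balanced} if every free cell is untouched or open, and $t\ge2k$, where $t$ is the number of unused tickets and $k$ is the number of open cells.

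\begin{lemma}[Endgame]\label{lem:end}
Let $S$ be balanced, and suppose that the output of every completion of its tape begins with the same word $w$ of length $h$. Then $\Gamma_S\approx*\epsilon$, where $\epsilon=(f(w)+h+|S|)\bmod2$.
\end{lemma}
\begin{proof}
We use induction on the number of available vertices. The hypothesis on the tape persists under further moves. At most $3T$ cells are stamped or named, and at most $T/2+1$ are open even after one more move. As $M=4T$, an untouched cell exists whenever we need one below.

Suppose that $t=0$. Then $k=0$ and no stamp is available. Let $\Theta$ be the set of types of the stamps of $S$. By Lemma \ref{lem:cells}, the position $\Gamma_S$ is the disjoint union of some number $\ell$ of isolated vertices at cells that are not free, and of the referees of the untouched cells with their sensors for $\Theta$ deleted. The tape determined by $\Theta$ is a completion of the tape of $S$. So Lemma \ref{lem:ref} and $*+*\approx0$ give
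\[
\Gamma_S\approx*\bigl((f(w)+h+N(\Theta)+\ell)\bmod2\bigr).
\]
The set $S$ contains $|S|-T$ referee vertices. By Lemma \ref{lem:cells}, the sum $(|S|-T)+\ell$ equals $N(\Theta)$ plus twice the number of seals in $S$. Since $T$ is even, $N(\Theta)+\ell\equiv|S|\pmod2$, as required.

Now suppose that $t\ge1$. A \emph{cleanup} is the selection of an ordinary stamp at an untouched cell that names two open cells, or all open cells if there are fewer than two. Lemma \ref{lem:supply} provides one whenever a ticket is unused. A cleanup from $S$ gives a balanced set. We claim that every move from $S$ either gives a balanced set or has an answer that does.

If the move selects a second referee vertex at an open cell, we answer with a seal, by Lemma \ref{lem:supply}. This reduces both $t$ and $k$ by one. After any other move, every free cell is still untouched or open. The new counts satisfy either $t'=t-1$ and $k'\le k$, or $t'=t$ and $k'\le k+1$. If $k'=0$, the set is balanced. Otherwise $t'\ge1$ and $t'\ge2k'-2$, so a cleanup gives a balanced set. This proves the claim.

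By induction, balanced sets one move from $S$ have value $*(1-\epsilon)$, and those two moves from $S$ have value $*\epsilon$. Lemma \ref{lem:rep} now gives $\Gamma_S\approx\{*(1-\epsilon)\}\approx*\epsilon$.
\end{proof}

\subsection{Playing the Two Games Together}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call an independent set \emph{tidy} if each filled cell is the home either of exactly one selected vertex, or of a selected seal together with both vertices of its set $J$, all selected. We prove the following by induction on the number of available vertices:
\begin{quote}
If $S$ is tidy and its tape has a label $w$ with $|w|\le h+1$, then $\Gamma_S\approx H_w$.
\end{quote}
The case $S=\emptyset$ is the theorem. By Lemma \ref{lem:tape}(1), at most $3h+3=T/2$ cells are filled, and $|S|\equiv|w|\pmod2$.

Suppose that $|w|=h+1$, and let $w_0$ be its first $h$ letters. The numbers of stamped and open cells sum to at most $T/2$, so $S$ is balanced. Lemmas \ref{lem:tape}(1) and \ref{lem:end} give $\Gamma_S\approx*(1-f(w_0))\cong H_w$.

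Suppose that $|w|\le h$. Selecting a vertex whose home is empty makes one tape move and keeps the set tidy. Conversely, on this turn and the next, Lemma \ref{lem:supply} lets a player make any tape move with an ordinary stamp that names no cells. We may therefore apply Lemma \ref{lem:tape} and induction. For every letter $e$, some option of $\Gamma_S$ is mis\`ere-equal to $H_{we}$. Moreover, every move with an empty home either leads to such an option or has an answer that leads to a position mis\`ere-equal to $H_w$.

It remains to consider a move whose home $j$ is filled. By tidiness and Lemma \ref{lem:cells}, there are only three possibilities.
\begin{itemize}
\item The cell $j$ holds a seal alone, and the move is one vertex of its set $J$. We answer with the other.
\item The cell $j$ is open, and the move is a seal. By (E1), its set $J$ contains the vertex already selected in $E_j$. We answer with the other vertex of $J$, which is available by Lemma \ref{lem:cells}(2).
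\item The cell $j$ is open, and the move is a second vertex of $E_j$. We answer with a seal, by Lemma \ref{lem:supply}.
\end{itemize}
Each answer gives a tidy set with the same tape as $S$, whose value is $H_w$ by induction. Lemma \ref{lem:rep} and (\ref{eq:word}) yield $\Gamma_S\approx\{H_{we}:e\in\mathbb Z_b\}\approx H_w$.
\end{proof}

Some limit on the number of options is needed in Theorem \ref{thm:main}. By (S1), the simplest form of a \NK{} position on $n$ vertices has at most $n$ options.

\section{The Row Structures Underlying \TW{}}

The tape of the last section relies on two symbols for the same cell being incompatible. In \NK{} this costs one edge. In \TW{}, two columns are incompatible only if no surviving row contains both. We now show that mis\`ere play can force such a split of the rows at every turn, and that normal play cannot.

\subsection{Mis\`ere Values That Need Exponentially Many Rows}

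For a game $G$, let $\rho(G)$ be the least number of rows in a \DQN{} position mis\`ere-equal to $G$. It exists by Theorem \ref{thm:share}.

\begin{lemma}[Row Splitting]\label{lem:split}
Let $G$ be in simplest form. Suppose that it has distinct options $A$ and $B$ that have equal height and no option in common. Then $\rho(G)\ge\rho(A)+\rho(B)$.
\end{lemma}
\begin{proof}
Let $P\approx G$ be a \DQN{} position. Among its followers, choose $Q$ of least height with moves $\alpha,\beta$ such that $[Q_\alpha]\cong A$ and $[Q_\beta]\cong B$. By (S1), $P$ itself is a candidate.

If $\alpha$ and $\beta$ use the same heap, one of $Q_\alpha,Q_\beta$ is an option of the other. Then (S2) gives $A\in B$ or $B\in A$, contrary to the equality of heights. So they use different heaps.

Suppose that some row of $Q$ survives $\alpha$ and also survives $\beta$. It then survives the two in succession, so $Q_\alpha$ and $Q_\beta$ have a common option $R$. By (S2) and the equality of heights, either $[R]$ is an option of both $A$ and $B$, or both $A$ and $B$ are options of $[R]$. The first is excluded by hypothesis. The second contradicts the choice of $Q$, by (S1). Thus $Q_\alpha$ and $Q_\beta$ come from disjoint sets of rows of $P$.
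\end{proof}

\begin{theorem}[Mis\`ere-Incompleteness of \TW{}]\label{thm:lower}
For each $d\ge1$ there is a game $A_d$ with $O(d)$ followers such that every \TW{} or \DQN{} position mis\`ere-equal to $A_d$ has at least $2^{d-1}$ rows. The game $A_d$ is mis\`ere-equal to a \NK{} position with $d^{O(1)}$ vertices. In particular, \TW{} is not mis\`ere-complete.
\end{theorem}
\begin{proof}
Let $A_0,B_0,C_0,D_0,Z_0$ be five distinct games of the form $\{*5\}\cup W$ with $W\subseteq\{*2,*3,*4\}$. Define the games of level $k+1$ by
\[
\begin{aligned}
A_{k+1}&=\{A_k,B_k\}, & B_{k+1}&=\{C_k,D_k,Z_k\}, & Z_{k+1}&=\{Z_k\},\\
C_{k+1}&=\{A_k,B_k,Z_k\}, & D_{k+1}&=\{C_k,D_k\}.
\end{aligned}
\]
The five games of level $k$ are distinct and have height $k+6$. None has $0$ as an option.

We check that they are in simplest form, as \Nim{} heaps are. A game of level $0$ could only simplify to a \Nim{} heap that does not have $0$ as an option, that is, to $0$. This is ruled out because the first player wins each of its options under mis\`ere play, and so loses the game itself. If a game of level $k+1$ simplified to $Y$, then $Y$ would be both a set of games of level $k$ and an option of a game of level $k$. Comparing heights forces $Y\cong0$, which is not such an option.

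For $k\ge1$, the games $A_k$ and $B_k$ have no common option, and neither do $C_k$ and $D_k$. By Lemma \ref{lem:split}, the minimum of $\rho$ over $A_k,B_k,C_k,D_k$ at least doubles from each level $k\ge1$ to the next. Hence $\rho(A_d)\ge2^{d-1}$.

Finally, moving a token along the arcs of a given acyclic digraph is a polynomially bounded ruleset. Theorem \ref{thm:main} therefore gives the \NK{} position.
\end{proof}

\subsection{Sprague-Grundy-Completeness of \TW{}}

Under normal play, an unwanted move can be answered by a move to a single nimber. We first need small boards that offer every small nimber. Boards with values up to $*7$ appear in \cite{TW}.

\begin{lemma}[Interval Boards]\label{lem:interval}
Take rows $1,\dots,m$. For each interval $[a,b]$ of rows, include columns that are green exactly on $[a,b]$: one column if $b=m$, and two otherwise. This board has nimber $2m-1$.
\end{lemma}
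\begin{proof}
After $t$ moves, the rows containing all selected columns form an interval $[a,b]$. We show by induction on the height that the nimber is $2(b-a)+((a-t)\bmod2)$.

Every proper subinterval can be reached in one move, and each smaller length occurs with left endpoints of both parities. These options give exactly the nimbers below $2(b-a)$. The other moves select a column that is green on all of $[a,b]$. The number of these is $a(1+2(m-b))-t\equiv a-t\pmod2$. If $a-t$ is odd, such a move exists, and each leads to nimber $2(b-a)$. If $a-t$ is even, any such move leads to nimber $2(b-a)+1$. The formula follows in both cases.
\end{proof}

\begin{theorem}[Sprague-Grundy-Completeness]\label{thm:sg}
Every polynomially short impartial ruleset, in the sense of \cite{SG}, has polynomial-time nimber-preserving reductions to \NK{} and to \TW{}.
\end{theorem}
\begin{proof}
Every such ruleset has a polynomial-time nimber-preserving reduction to {\sc Generalized Geography} \cite[Theorem 1.1]{SG}, which is polynomially bounded. Since mis\`ere equality preserves nimbers, Theorem \ref{thm:main} gives the claim for \NK{}. It remains to reduce \NK{} to \TW{}.

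Let $\Gamma$ have vertex set $V$, and let $N>|V|$ be a power of two with $N\le 2|V|+1$. By Lemma \ref{lem:interval}, there is a board $K$ of polynomial size that has an option of each nimber below $N$. Take disjoint copies $K_e$ for the edges $e$ of $\Gamma$, and $K_i$ for $i\in\mathbb Z_3$. The columns of our board are $V$ and the columns of these copies. Its rows are:
\begin{itemize}
\item[(a)] $V\cup R$, for each edge $e$ and row $R$ of $K_e$;
\item[(b)] $(V\setminus\{x\})\cup\{c\}\cup R$, for each edge $e$, endpoint $x$ of $e$, column $c$ of $K_e$, and row $R$ of $K_0$;
\item[(c)] $V\cup\{c\}\cup R$, for each $i\in\mathbb Z_3$, column $c$ of $K_i$, and row $R$ of $K_{i+1}$.
\end{itemize}

Let $S\subseteq V$ be independent, and let $g$ be the nimber of $\Gamma_S$. We show by downward induction on $|S|$ that the board after $S$ has nimber $g$. Every \NK{} move is legal on the board and leads to the same nimber in both games. So it suffices to answer each other move with a move to nimber $g$.
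\begin{itemize}
\item If the move is in $V$ and completes an edge $e$, we answer in $K_e$. Each row (b) for $e$ omits an endpoint of $e$, so only rows (a) for $e$ survive.
\item If the move is a column $c$ of $K_e$, we answer in $K_0$. Only rows (b) for this $c$ with $x\notin S$ survive. Such an $x$ exists because $S$ is independent.
\item If the move is a column $c$ of $K_i$, we answer in $K_{i+1}$. Only rows (c) for this $i$ and $c$ survive.
\end{itemize}
In each case, any column of the indicated copy is a legal answer. It leaves a disjunctive sum $Y+K'$, where $K'$ is the corresponding option of $K$, and $Y$ is a game on the columns $V$ that does not depend on the answer. Both $g$ and the nimber $y$ of $Y$ are at most $|V|$, so $g\oplus y<N$. We choose $K'$ of nimber $g\oplus y$.
\end{proof}

Since \TW{} is isomorphic to {\sc Avoid True} \cite{TW}, Theorems \ref{thm:share}, \ref{thm:lower}, and \ref{thm:sg} also hold for that game, with variables for columns and clauses for rows.

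\section{Conclusions and Future Work}

We return to the diagram of \cite{TW}. With heap sizes and thresholds written in unary, all six of its rulesets are polynomially bounded. Combining its inclusions with our theorems gives the following.
\begin{itemize}
\item If size is ignored, each of the five rulesets other than \Nim{} contains every finite impartial game, up to repeated options.
\item Under polynomial-time nimber-preserving reductions, those five rulesets are equivalent, and all are complete.
\item Under polynomial-time reductions that preserve mis\`ere values, \NK{}, {\sc Friend Circle}, and {\sc Demographic Influence} are equivalent and complete. \Nim{}, \TW{}, and \DQN{} lie strictly below them.
\end{itemize}

Two questions remain. The first concerns the lower part of the mis\`ere order: is every unary \DQN{} position, or even every unary \Nim{} position, mis\`ere-equal to a \TW{} board of polynomial size? Lemma \ref{lem:split} cannot separate these rulesets, since it applies to all of them. The second concerns the graphs of Theorem \ref{thm:main}, which contain large cliques. We do not know whether \NK{} remains mis\`ere-complete on planar graphs or on graphs of bounded degree.

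\end{document}
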